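# An entropy condition for stochastic approximation schemes with measurable drift and their stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic approximation scheme with a discontinuous drift is usually analyzed by convexifying the drift and passing to a differential inclusion. We ask which solutions of that inclusion the scheme can actually follow, and answer this for every Borel drift of linear growth in every dimension. The convexified drift is cut out by inequalities indexed by linear functions. Imposing them for all convex functions gives a smaller, generally nonconvex, set-valued map. Its solutions are exactly the curves that the scheme can follow under martingale noise of vanishing total variance. For example, sliding along a repelling $C^1$ curve in the plane is excluded at a point if and only if the curve has finite total curvature near that point. As an application, the lock-in and resetting theorems of Yaji and Bhatnagar hold for measurable drifts under a weaker hypothesis, which can be met when the convexified inclusion has no attracting set at all.

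## 1. Introduction

The standard way to find a root of $f:\mathbb R^d\to\mathbb R^d$ from noisy measurements is the recursion
$$X_{n+1}=X_n+a(n)\big(f(X_n)+M_{n+1}\big),\tag{1}$$
where $\{M_n\}$ is a martingale difference sequence. For Lipschitz $f$, the interpolated iterates track the flow of $\dot x=f(x)$ [1]. Updates that involve signs or greedy choices have discontinuous drifts. One then replaces $f(x)$ by the convex hull $F(x)$ of its nearby values and studies the differential inclusion (DI)
$$\dot x\in F(x).\tag{2}$$
The theory of Benaïm, Hofbauer and Sorin [2] shows that bounded iterates track solutions of (2); see also [4, Ch. 5] and [13]. Borkar and Shah [5] showed that null sets may be ignored in forming $F$ when the noise has densities.

Yaji and Bhatnagar [18] dispensed with the boundedness assumption. They extended Borkar's lock-in estimate [3] to attracting sets of (2), and showed that resetting stabilizes the scheme when (2) has a globally attracting set. Measurable drifts are one of their two motivating cases. Their hypotheses, however, constrain every solution of (2), and convexification creates solutions that may have nothing to do with (1). One spurious solution can destroy an attracting set. This raises the question studied here: *which solutions of (2) can the recursion follow?*

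For a different kind of perturbation, small errors in the argument of $f$, all solutions of the Krasovskii form of (2) occur as limits [10]. Sentis [16] defined a smaller class through polygonal approximations. For small Brownian noise, limits are known to be Filippov solutions [7], and they have been identified in dimension one [8] and for a jump across a hyperplane [14]. We know of no earlier characterization for martingale noise and a general drift.

### 1.1 Contributions and organization of the paper

Write $g'(x;w)$ for the one-sided directional derivative. We show that the curves the recursion can follow are exactly the solutions of $\dot x\in G(x)$, where
$$G(x)=\Big\{w:\ g'(x;w)\ge\liminf_{y\to x}g'(y;f(y))\ \text{ for every convex }g\Big\}.$$
Using only linear $g$ would give $F(x)$. No piecewise structure is assumed on $f$, and the answer does not depend on the step sizes. We call these curves entropy solutions, by analogy with Lax's use of convex functions to select weak solutions of conservation laws [12].

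Section 2 lists the assumptions. Section 3 states the characterization and its consequences, including a criterion for sliding on a hypersurface. Section 4 applies it to lock-in and resetting. The proofs occupy Sections 5–7, and Section 8 states what remains open.

The main work is to construct noise that follows a given entropy solution. The construction draws on the duality between martingales and convex functions [17], and on the use of smoothed value functions in control [9].

## 2. Recursion and assumptions

We consider (1) on a filtered probability space, with $X_n$ and $M_n$ adapted to $\{\mathscr F_n\}$. The recursion may start at any index $n_0$.

- **(A1)** $f$ is Borel and $\|f(x)\|\le K(1+\|x\|)$.
- **(A2)** The step sizes are deterministic and positive, with $\sum_n a(n)=\infty$ and $\sum_n a(n)^2<\infty$.
- **(A3)** $\mathbb E[M_{n+1}\mid\mathscr F_n]=0$, and for every $R$,
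$$\sum_n a(n)^2\,\mathbb E\big[\|M_{n+1}\|^2\mid\mathscr F_n\big]\mathbf 1\{\|X_n\|\le R\}<\infty\quad\text{a.s.}$$

The *energy* of the noise is $\sum_{n\ge n_0}a(n)^2\,\mathbb E\|M_{n+1}\|^2$. Martingale noise of finite energy satisfies (A3). So does the noise model of [18], which we use in Section 4:

- **(A3)′** $\mathbb E[M_{n+1}\mid\mathscr F_n]=0$ and $\|M_{n+1}\|\le K(1+\|X_n\|)$ a.s.

We treat two cases together. Each has a dense set $D$ that almost surely contains every iterate after the initial one.

- **Case I (general noise).** Here $D=\mathbb R^d$.
- **Case II (noise with densities).** The conditional law of $M_{n+1}$ given $\mathscr F_n$ is required to be absolutely continuous, and $D$ is the set of Lebesgue points of $f$.

Every statement below holds in either case, with the corresponding $D$.

Put $t(n)=\sum_{k<n}a(k)$ and $b(n)=\sum_{k\ge n}a(k)^2$. Let $\bar X$ be the piecewise linear path with $\bar X(t(n))=X_n$.

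## 3. Entropy solutions and the limits of the recursion

For convex $g:\mathbb R^d\to\mathbb R$,
$$g'(x;w)=\inf_{s>0}\frac{g(x+sw)-g(x)}s=\max_{p\in\partial g(x)}\langle p,w\rangle .$$
This is sublinear in $w$ and upper semicontinuous in $(x,w)$. The subdifferential $\partial g$ is monotone and locally bounded, and has closed graph [15, §§23–24]. Define
$$Lg(x)=\lim_{r\downarrow0}\ \inf\{g'(y;f(y)):\ y\in D,\ \|y-x\|<r\}.$$
The function $Lg$ is locally bounded and lower semicontinuous.

**Definition.** Let
$$G(x)=\{w\in\mathbb R^d:\ g'(x;w)\ge Lg(x)\text{ for every convex }g:\mathbb R^d\to\mathbb R\}.\tag{3}$$
An *entropy solution* is an absolutely continuous curve $\gamma$ with $\dot\gamma(t)\in G(\gamma(t))$ for a.e. $t$. We write $S(T,Q)$ for the set of entropy solutions on $[0,T]$ that start in $Q$.

A function $u$ is *semiconvex* if $u+\lambda\|\cdot\|^2$ is convex for some $\lambda$. Applying (3) to $u+\lambda\|\cdot-x\|^2$ gives
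$$u'(x;w)\ge Lu(x)\qquad\text{for semiconvex $u$ and }w\in G(x).\tag{4}$$

### 3.1 Summary of the analysis by convexification

Let $\Lambda(x)$ be the set of limits of sequences $f(y_j)$ with $y_j\in D$ and $y_j\to x$. Its convex hull $F(x)$ is the Krasovskii map in Case I and the Filippov map in Case II. Limits of the shifted paths $\bar X(s+\cdot)$, as $s\to\infty$, solve (2) [2, 5].

For $g=\langle p,\cdot\rangle$ we have $Lg(x)=\min_{v\in\Lambda(x)}\langle p,v\rangle$. The linear functions in (3) therefore cut out exactly $F(x)$, and $G(x)\subseteq F(x)$.

The inclusion can be strict. Throughout, let $\operatorname{sgn}0=1$. For $f=\operatorname{sgn}$ on $\mathbb R$ we have $F(0)=[-1,1]$, while the test $g(x)=|x|$ removes all of $(-1,1)$.

### 3.2 Main result and its implications

Call a continuous curve $\gamma:[0,T]\to\mathbb R^d$ *attainable* if the following holds. For every $\epsilon>0$ and all large $n_0$, there is martingale noise of energy at most $\epsilon$ such that (1), started from $X_{n_0}=\gamma(0)$, satisfies
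$$\mathbb P\Big(\sup_{0\le t\le T}\|\bar X(t(n_0)+t)-\gamma(t)\|>\epsilon\Big)\le\epsilon .$$
In Case II this noise must have conditional densities.

**Theorem 3.1 (Limits of the recursion).** *Assume (A1) and (A2).*

*(a) Under (A3), almost surely, every locally uniform limit of $\bar X(s_j+\cdot)$ with $s_j\to\infty$ is an entropy solution.*

*(b) A curve is attainable if and only if it is an entropy solution.*

Neither part assumes stability. We give three implications.

**(1) Sliding on a hypersurface.** Let a $C^1$ hypersurface $\Gamma$ divide an open set $H$ into open sides $H_+$ and $H_-$, with unit normal $\nu$ pointing into $H_+$. Suppose $f=f_\pm$ on $H_\pm$, where $f_\pm$ are continuous on $H$, and $f(x)\in\{f_+(x),f_-(x)\}$ on $\Gamma$.

A *sliding vector* at $x\in\Gamma$ is an element of $F(x)=[f_-(x),f_+(x)]$ tangent to $\Gamma$. The point $x$ is *repelling* if
$$\langle f_-(x),\nu(x)\rangle<0<\langle f_+(x),\nu(x)\rangle.$$
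We say that $\Gamma$ is *DC near $x$* if, in some linear coordinates $(y',y_d)$, it is locally the graph $y_d=\psi_1(y')-\psi_2(y')$ of a difference of convex functions.

**Theorem 3.2 (Sliding).** *Let $w$ be a sliding vector at $x$.*

*(a) If $w\notin G(x)$, then $x$ is repelling and $\Gamma$ is DC near $x$.*

*(b) If $x$ is repelling and $\Gamma$ is DC near $x$ with $\psi_1,\psi_2$ differentiable at $x'$, then $w\notin G(x)$.*

A solution of (2) has a sliding velocity at almost every time that it spends on $\Gamma$. So for a $C^{1,1}$ hypersurface, the entropy solutions in $H$ are the solutions of (2) that spend zero time at repelling points. If $\Gamma$ is nowhere DC, every solution of (2) in $H$ is an entropy solution.

In the plane, a $C^1$ graph is locally DC exactly when its slope has locally bounded variation, and then $\psi_1,\psi_2$ can be taken $C^1$. Hence *a sliding vector is excluded if and only if the point is repelling and the curve has finite total curvature near it.*

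For example, let $\psi'$ be continuous and nowhere differentiable with $|\psi'|<1$. Let $f=(1,1)$ on and above the graph of $\psi$, and $f=(1,-1)$ below it. Every point of the graph is repelling, yet $t\mapsto(t,\psi(t))$ is attainable.

**(2) Intersecting discontinuities.** The condition does more than remove repelling hypersurfaces. On $\mathbb R^3$ take
$$f(x)=(-\operatorname{sgn}x_2,\ -\operatorname{sgn}x_1,\ \operatorname{sgn}x_1\operatorname{sgn}x_2).$$
All four switching half-planes are crossed transversally. Along the $x_3$-axis, (2) allows every velocity $(0,0,c)$ with $|c|\le1$. The convex function $g=|x_1-x_2|+x_3$ satisfies $g'(y;f(y))=1$ for all $y$, so (3) forces $c=1$.

**(3) Drifts that need no convexification.** Suppose $f(y)\in\partial V(y)$ for all $y$, with $V$ semiconvex. This covers gradient descent on the minimum of finitely many functions with Lipschitz gradients. Then every entropy solution satisfies $\dot\gamma\in\Lambda(\gamma)$ a.e.

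To see this, take a time at which $\gamma$ and $V\circ\gamma$ are differentiable, with $x=\gamma(t)$ and $w=\dot\gamma(t)\in G(x)$. Then $V'(x;w)=-V'(x;-w)$, so $\langle p,w\rangle$ is constant over $p\in\partial V(x)$. Since $w\in F(x)\subseteq\partial V(x)$, the constant is $\|w\|^2$. Now (4) with $u=V-2\langle w,\cdot\rangle$ gives
$$-\|w\|^2\ge\min_{v\in\Lambda(x)}\big(\|v\|^2-2\langle w,v\rangle\big),$$
which says that $w\in\Lambda(x)$. For convex $V$ and noiseless Euler polygons, this conclusion is due to Bressan, Cellina and Colombo [6].

## 4. Application: lock-in and stabilization via resetting

Let $N^\epsilon(A)$ denote the $\epsilon$-neighborhood of $A$. A nonempty compact set $A$ is *attracting for $G$*, with open fundamental neighborhood $\mathcal O$, if for every $\epsilon>0$ there is a $T$ such that all entropy solutions starting in $\mathcal O$ lie in $N^\epsilon(A)$ from time $T$ on. It is *globally attracting* if every bounded open neighborhood of $A$ is fundamental. Every attracting set of (2) is attracting for $G$.

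**Theorem 4.1 (Lock-in).** *Assume (A1), (A2) and (A3)′. Let $A$ be attracting for $G$, and let $Q\subset\mathcal O$ be a compact neighborhood of $A$. There are positive constants $m,\tilde K,R,N_0$ such that, for $n_0\ge N_0$, on the event $\{X_{n_0}\in Q\}$,*
$$\mathbb P\Big(\sup_{n\ge n_0}\|X_n\|\le R\text{ and }X_n\to A\ \Big|\ \mathscr F_{n_0}\Big)\ge1-2m\,e^{-\tilde K/b(n_0)} .$$

The reset scheme [18, Algorithm 1] uses a point $x_0$, radii $r_k\uparrow\infty$ with $\|x_0\|<r_0$, and a window length $T_W$. After $k$ resets, it checks the iterate about once every $2^kT_W$ units of time, and replaces it by $x_0$ if its norm exceeds $r_k$. The drift and the bound in (A3)′ are evaluated after any replacement.

**Theorem 4.2 (Finite resets).** *Assume (A1), (A2) and (A3)′, and let $A$ be globally attracting for $G$. Almost surely, the scheme resets finitely often and its iterates converge to $A$.*

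**Example.** On $\mathbb R^2$ let $f(0)=0$ and
$$f(x)=\frac{x_1}{\|x\|}\,x+\operatorname{sgn}(x_2)\,(-x_2,x_1).$$
In polar coordinates with $|\theta|\le\pi$, nonzero solutions of (2) satisfy $\dot r=r\cos\theta$, and $|\theta|$ increases at unit speed while $0<|\theta|<\pi$. The positive $x_1$-axis is repelling, so entropy solutions spend zero time on it. They therefore have $|\theta|=\pi$ for $t\ge\pi$, and
$$\|\gamma(t)\|\le e^{2\pi-t}\|\gamma(0)\|.$$
Both theorems apply with $A=\{0\}$.

On the other hand, (2) has no attracting set. Such a set would contain $0$, because some solution from each point converges to $0$. But the unbounded solutions $(r e^t,0)$ start arbitrarily close to $0$. So the theorems of [18] do not apply to this drift.

## 5. Proof of the limit theorem (Theorem 3.1)

The proof has four parts.

1. We express the inclusion by countably many integral inequalities.
2. We show that the iterates satisfy these inequalities up to martingale terms.
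3. Given an entropy solution, we find a finite random sequence of Euler steps and fair jumps that follows it at small cost.
4. We realize that sequence with the prescribed step sizes.

### 5.1 The integral form of the inclusion

**Lemma 5.1.** *The map $G$ has closed graph and $\Lambda\subseteq G\subseteq F$. There are convex functions $g_i$ and continuous functions $h_i\le Lg_i$, $i\ge1$, such that an absolutely continuous $\gamma$ is an entropy solution if and only if*
$$g_i(\gamma(t))-g_i(\gamma(s))\ge\int_s^th_i(\gamma(r))\,dr\qquad\text{for all $i$ and all }s<t.\tag{5}$$

*Proof.* For each convex $g$, the set $\{(x,w):g'(x;w)<Lg(x)\}$ is open by semicontinuity. The graph of $G$ is the complement of the union of these sets, so it is closed. For $y\in D$ we have $Lg(y)\le g'(y;f(y))$. Thus $f(y)\in G(y)$, and closedness gives $\Lambda\subseteq G$.

By the Lindelöf property, countably many $g$ give the same union. For each of them, write the lower semicontinuous function $Lg$ as an increasing limit of continuous functions $h$. Enumerate the resulting pairs as $(g_i,h_i)$. Then $w\in G(x)$ if and only if $g_i'(x;w)\ge h_i(x)$ for all $i$. Since $g_i\circ\gamma$ is absolutely continuous with derivative $g_i'(\gamma;\dot\gamma)$ a.e., the equivalence follows. ∎

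For compact $Q$, linear growth and Gronwall's inequality make the curves in $S(T,Q)$ uniformly Lipschitz. By (5), $S(T,Q)$ is closed under uniform convergence, even though $G$ need not be convex-valued.

### 5.2 Limits are entropy solutions

For each $i$ choose a Borel map $p_i$ with
$$p_i(y)\in\partial g_i(y),\qquad\langle p_i(y),f(y)\rangle=g_i'(y;f(y)).$$
This is possible because a Borel set with nonempty compact sections has a Borel selection [11, Thm. 18.18]. When $X_k\in D$, the subgradient inequality gives
$$g_i(X_{k+1})-g_i(X_k)\ge a(k)h_i(X_k)+a(k)\langle p_i(X_k),M_{k+1}\rangle .\tag{6}$$

Let $\mathcal P$ be the countable family of bounded maps $y\mapsto p(y)\mathbf 1\{\|y\|\le R\}$, where $R\in\mathbb N$ and $p$ is either some $p_i$ or a coordinate vector. The next lemma is deterministic.

**Lemma 5.2.** *Given a compact set $Q$ and $T,\epsilon>0$, there are $R<\infty$, $\delta\in(0,1]$ and a finite $\mathcal P_0\subset\mathcal P$ with the following property. Suppose a sequence obeys (1) from an index $n$ with $X_n\in Q$, and that for all $j\ge n$ and $p\in\mathcal P_0$,*
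$$a(j)\le\delta,\qquad X_{j+1}\in D,\qquad\Big|\sum_{k=n}^ja(k)\langle p(X_k),M_{k+1}\rangle\Big|\le\delta.\tag{7}$$
*Then on $[0,T]$ the path $\bar X(t(n)+\cdot)$ has norm at most $R$ and is within $\epsilon$ of an element of $S(T,Q)$.*

*Proof.* Let $r=\max_Q\|x\|$ and fix an integer $R\ge(r+1+K(T+1))e^{K(T+1)}$. Enumerate the members of $\mathcal P$ with cutoff $R$, coordinate vectors first. For $l\ge d$, consider the first $l$ of them and $\delta=1/l$.

While the iterates remain in the ball of radius $R$, (7) bounds the accumulated noise by $\sqrt d/l\le1$. Induction and the discrete Gronwall inequality then give $\|X_k\|\le R$ whenever $0\le t(k)-t(n)\le T+1$.

Suppose the approximation fails for every $l$, and take one counterexample for each. On $[0,T]$, the $l$-th path is within $\sqrt d/l$ of a $K(1+R)$-Lipschitz path. A subsequence therefore converges uniformly to a Lipschitz curve $\gamma$ with $\gamma(0)\in Q$.

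Fix $i$ and $0<s<t<T$. Sum (6) between indices whose elapsed times tend to $s$ and $t$. For large $l$ the noise terms total at most $2/l$ in absolute value, so the limit is (5). By continuity (5) also holds at the endpoints. Thus $\gamma\in S(T,Q)$, a contradiction. ∎

Apply the lemma with $Q=\{x\}$ and with small deterministic perturbations that keep the iterates in $D$. This shows that an entropy solution starts from every point. In particular, entropy solutions can be continued for all time.

*Proof of Theorem 3.1(a).* For $p\in\mathcal P$, the martingale series $\sum_ka(k)\langle p(X_k),M_{k+1}\rangle$ has summable conditional variances by (A3), so it converges a.s. As $\mathcal P$ is countable, almost surely
$$\text{for every $\delta>0$ and finite $\mathcal P_0$, (7) holds for all large $n$.}\tag{8}$$
On this event suppose $\bar X(s_j+\cdot)\to\gamma$. Replacing $s_j$ by the next grid time does not change the limit. Let $Q$ be a closed ball around $\gamma(0)$. Lemma 5.2 places $\gamma|_{[0,T]}$ in the closure of $S(T,Q)$, hence in $S(T,Q)$, for every $T$. ∎

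*Proof that attainable curves are entropy solutions.* Fix $\epsilon$ and apply Lemma 5.2 with $Q=\{\gamma(0)\}$. For large $n_0$, Doob's inequality bounds the probability that (7) fails at $n=n_0$ by a fixed constant times the energy. So for a suitable noise, with positive probability, the path is within $\epsilon$ of both $\gamma$ and $S(T,Q)$. Since $\epsilon$ is arbitrary and $S(T,Q)$ is closed, $\gamma\in S(T,Q)$. ∎

### 5.3 Following an entropy solution by a finite plan

Let $\gamma$ be an entropy solution on $[0,T]$. Let $B$ be an open ball containing its range, and let $C\ge1$ bound $\|f\|$ on $B$. Extend $\gamma$ to $\mathbb R$ by its endpoint values. It is then $C$-Lipschitz.

A *plan* is a finite rooted tree whose nodes carry labels $(\tau,y)\in\mathbb R\times\mathbb R^d$. Each node that is not a leaf is of one of two kinds.

- A *drift node* has $y\in D\cap B$ and one child, labelled $(\tau+s,\,y+sf(y))$, for some length $s\in(0,1]$.
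- A *split node* has two children, labelled $(\tau,\,y\pm z)$, for some $z\in\mathbb R^d$.

Tossing a fair coin at each split produces a random branch $(\tau_k,Y_k)$, which ends at a time $\tau_{\rm end}$. Put
$$J=\sum s^2+\sum\|z\|^2,$$
where the sums run over the drift and split nodes of that branch.

**Lemma 5.3.** *For every $\kappa>0$ there is a plan rooted at $(0,\gamma(0))$ such that $\mathbb EJ\le\kappa$ and, with probability at least $1-\kappa$,*
$$\tau_{\rm end}\ge T-\kappa,\qquad\max_k\|Y_k-\gamma(\tau_k)\|\le\kappa .$$

*Proof. Step 1 (The value function).* Let $\ell(t,x)=\min\{1,\|x-\gamma(t)\|\}$. Define the cost of a branch as
$$J+\sum_{\text{drift nodes}}s\,\ell(\tau,y)+(T-\tau_{\rm end})^+ .$$
Let $U(t,x)$ be the infimum of the expected cost over plans rooted at $(t,x)$. Then $0\le U(t,x)\le(T-t)^+$. For fixed $x$, $U(\cdot,x)$ is an infimum of continuous functions, hence Borel.

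Attaching nearly optimal plans below a new root gives
$$U(t,x)\le\tfrac12U(t,x+z)+\tfrac12U(t,x-z)+\|z\|^2\tag{9}$$
for all $x,z$. It also gives, for $x\in D\cap B$ and $0<s\le1$,
$$U(t,x)\le U(t+s,x+sf(x))+s\,\ell(t,x)+s^2 .\tag{10}$$
By (9), $U(t,\cdot)+\|\cdot\|^2$ is midpoint convex. It is locally bounded, so it is convex. In particular $U$ is locally Lipschitz in $x$, uniformly for bounded $t$.

*Step 2 (The value is small).* Let $\rho$ be a smooth probability density supported in $[-\eta,\eta]$, and set
$$W(t,x)=\int\rho(r)\,U(t-r,x)\,dr .$$
Then $W$ is locally Lipschitz and semiconvex in $x$, and $\partial_tW$ is jointly continuous. Write $W'(t,x;v)$ for its directional derivative in $x$.

Average (10) against $\rho$, using that $\ell$ is $C$-Lipschitz in $t$. Dividing by $s$ and letting $s\downarrow0$ gives
$$\partial_tW(t,y)+W'(t,y;f(y))\ge-\ell(t,y)-C\eta\qquad(y\in D\cap B).$$
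Let $y\to\gamma(t)$ and apply (4) to $W(t,\cdot)$. Since $\ell(t,\gamma(t))=0$, for a.e. $t\in[0,T]$,
$$\frac d{dt}W(t,\gamma(t))=\partial_tW(t,\gamma(t))+W'(t,\gamma(t);\dot\gamma(t))\ge-C\eta .$$
Also $W(T,\cdot)\le\eta$, so $W(0,\gamma(0))\le(1+CT)\eta$. Hence, for some $|t_0|\le\eta$, there is a plan rooted at $(t_0,\gamma(0))$ with expected cost at most $(2+CT)\eta$.

*Step 3 (Uniform closeness).* The accumulated split displacements form a martingale $Z_k$ with $\mathbb E\max_k\|Z_k\|^2\le4\,\mathbb EJ$. Fix $\theta\in(0,1)$ and take $\eta\le\theta$. With probability tending to one as $\eta\to0$, the branch has cost less than $\theta^2$ and $\max_k\|Z_k\|\le\theta$.

On such a branch, every drift length is less than $\theta$ and $\tau_{\rm end}>T-\theta$. The errors $e_k=\|Y_k-\gamma(\tau_k)\|$ satisfy $e_0\le C\theta$ and
$$e_k\le e_j+2C(\tau_k-\tau_j)+2\theta\qquad(j\le k).$$
If $\tau_k-\tau_0\le2\theta$, use $j=0$. Otherwise the drift nodes $j<k$ with $\tau_j\ge\tau_k-2\theta$ have total length at least $\theta$. The cost bound forces $e_j<\theta$ at one of them. In both cases $e_k\le7C\theta$.

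Subtract $t_0$ from all time labels. The errors are now at most $8C\theta$, and $\tau_{\rm end}\ge T-2\theta$. Choose $\theta\le\kappa/(8C)$ and then $\eta$ small. ∎

### 5.4 Realizing a plan by martingale noise

We now show that an entropy solution $\gamma$ on $[0,T]$ is attainable. Continue it as an entropy solution to $[0,T+1]$, and take a plan from Lemma 5.3 on this interval, with $\kappa$ small. The plan stays fixed, and $o(1)$ refers to $n_0\to\infty$. We may assume that every $a(n)$ with $n\ge n_0$ is smaller than every drift length in the plan.

*Step 1 (A walk on the tree).* Start at the root at index $n_0$. At step $n$, from a drift node of length $s$, move to the child with probability $a(n)/s$ and otherwise stay. From a split node, move to a uniformly chosen child. Let $y_n$ be the spatial label at index $n$, and let $\sigma$ be the index at which a leaf is reached. Since $\sum a(n)=\infty$, $\sigma$ is finite a.s.

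Consider the time $\Delta=\sum_na(n)I_n$ spent at a drift node, where $I_n$ indicates that the walk is there at index $n$. Condition on the history up to arrival. The node is left exactly once, so $\sum_n\mathbb E[I_n]\,a(n)/s=1$. That is, $\mathbb E\Delta=s$. The same holds for the remaining time from any later index of the stay, and so
$$\mathbb E\Delta^2\le2\,\mathbb E\sum_na(n)I_n\sum_{j\ge n}a(j)I_j=2s^2 .$$
The sums of $\Delta-s$ along the branch thus form a martingale with second moment at most $\mathbb EJ\le\kappa$. The total time at split nodes is $o(1)$, and $\mathbb E[t(\sigma)-t(n_0)]$ is bounded in $n_0$.

At a drift node, $y_{n+1}$ has conditional mean $y_n+a(n)f(y_n)$ and variance at most $C^2s\,a(n)$. At a split node it has mean $y_n$ and variance $\|z\|^2$. The expected sum of these variances is at most $C^2\kappa$.

*Step 2 (Smoothing).* In Case I put $\xi_n=0$. In Case II put $\xi_{n_0}=0$, and for $n>n_0$ let $\xi_n$ be uniform on the centered ball of radius $2^{-n}$, independently of everything else.

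Set $\tilde X_n=y_n+\xi_n$. Let $\mathscr F_n$ record all the randomness used up to index $n$. For $n<\sigma$ define
$$d_n=\tilde X_n+a(n)f(\tilde X_n)-\mathbb E[\tilde X_{n+1}\mid\mathscr F_n].$$
Explicitly,
$$d_n=\begin{cases}\xi_n+a(n)\big(f(y_n+\xi_n)-f(y_n)\big)&\text{at a drift node,}\\ \xi_n+a(n)f(y_n+\xi_n)&\text{at a split node.}\end{cases}$$
There are finitely many drift nodes, and their spatial labels lie in $D$. Hence $\mathbb E\|f(y+\xi_n)-f(y)\|\to0$ uniformly over these labels. Since $\xi_n$ is independent of the walk, Step 1 gives
$$\mathbb E\sum_{n_0\le n<\sigma}\|d_n\|=o(1).\tag{11}$$
Also $\|d_n\|\le1$ when $n_0$ is large.

*Step 3 (Correcting the mean).* Set $X_{n_0}=\gamma(0)$. At each step $n<\sigma$, if no failure has occurred yet, declare a *failure* with probability $\|d_n\|$, using fresh randomness. Put
$$X_{n+1}=\begin{cases}\tilde X_{n+1}+d_n/\|d_n\|&\text{on failure,}\\ \tilde X_{n+1}&\text{otherwise.}\end{cases}$$
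After a failure, and for $n\ge\sigma$, put $X_{n+1}=X_n+a(n)f(X_n)+\xi_{n+1}$.

At every step,
$$\mathbb E[X_{n+1}\mid\mathscr F_n]=X_n+a(n)f(X_n).$$
So $X$ obeys (1) with martingale difference noise. In Case II the independent summand $\xi_{n+1}$ gives the noise a conditional density. The correction adds at most $\|d_n\|$ to the conditional variance. By (11), the energy is at most $C^2\kappa+o(1)$ and the probability of a failure is $o(1)$.

*Step 4 (Tracking).* By the inequalities of Doob and Markov, the following all hold outside an event of probability $\kappa+2\kappa^{1/2}+o(1)$:

- no failure occurs;
- the branch satisfies the conclusions of Lemma 5.3;
- all partial sums of $\Delta-s$ are at most $\kappa^{1/4}$ in absolute value;
- every drift length on the branch is at most $\kappa^{1/4}$.

In that case, if the walk is at its $k$-th node at an index $n\le\sigma$, then
$$|t(n)-t(n_0)-\tau_k|\le2\kappa^{1/4}+o(1).$$
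It follows that
$$\|X_n-\gamma(t(n)-t(n_0))\|\le\kappa+2C\kappa^{1/4}+o(1)\qquad(n_0\le n\le\sigma).$$
For small $\kappa$ we also have $t(\sigma)-t(n_0)>T$. Linear interpolation adds an error $o(1)$. Choosing $\kappa$ small and then $n_0$ large proves that $\gamma$ is attainable, and completes the proof of Theorem 3.1. ∎

## 6. Proof of the sliding theorem (Theorem 3.2)

Write $\nu=\nu(x)$, $v=f_+(x)-f_-(x)$ and $w=\mu f_+(x)+(1-\mu)f_-(x)$ with $\mu\in[0,1]$. Thus
$$f_+(x)=w+(1-\mu)v,\qquad f_-(x)=w-\mu v.\tag{12}$$

**(a)** Choose a convex $g$ and $\delta>0$ such that $Lg(x)>c+3\delta$, where $c=g'(x;w)$. For $y$ near $x$, upper semicontinuity gives $g'(y;w)\le c+\delta$. Since $H_\pm\subseteq D$ and $f_\pm$ are continuous, we also have $g'(y;f_\pm(x))\ge c+2\delta$ for $y\in H_\pm$ near $x$.

By (12) and sublinearity, $(1-\mu)g'(y;v)\ge\delta$ on $H_+$ and $\mu\,g'(y;-v)\ge\delta$ on $H_-$, near $x$. Hence $0<\mu<1$, and near $x$,
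$$g'(y;v)\ge\delta\ \text{ on }H_+,\qquad g'(y;-v)\ge\delta\ \text{ on }H_- .\tag{13}$$

Suppose $\langle v,\nu\rangle\le0$. For any $\theta>0$, the points $y_\pm=x\pm r(\theta\nu-v)$ lie in $H_\pm$ when $r>0$ is small. By (13) there are $q_\pm\in\partial g(y_\pm)$ with $\pm\langle q_\pm,v\rangle\ge\delta$. If $c_g$ is a Lipschitz constant of $g$ near $x$, monotonicity gives
$$0\le\langle q_+-q_-,\theta\nu-v\rangle\le2c_g\theta-2\delta .$$
This is false for small $\theta$. So $\langle v,\nu\rangle>0$. Since $\langle w,\nu\rangle=0$, (12) shows that $x$ is repelling.

Now take linear coordinates whose last basis vector is $v$. In a small convex box $B'\times I$ around $x$, $\Gamma$ is a graph $y_d=\psi(y')$ with $H_+$ above it. By (13), for each $y'$ both functions $y_d\mapsto g(y',y_d)\pm\delta y_d$ attain their minimum over $I$ at $\psi(y')$. The partial minima
$$m_\pm(y')=\min_{y_d\in I}\big(g(y',y_d)\pm\delta y_d\big)$$
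are convex, and $\psi=(m_+-m_-)/(2\delta)$. So $\Gamma$ is DC near $x$.

**(b)** Orient the last coordinate so that $H_+$ lies above the graph. After shrinking their domain, extend $\psi_1,\psi_2$ to finite convex functions on the whole space. Put $\phi_+(y)=y_d+\psi_2(y')$ and $\phi_-(y)=\psi_1(y')$. Near $x$, the difference $\phi_+-\phi_-$ is positive on $H_+$, negative on $H_-$ and zero on $\Gamma$. Its gradient at $x$ is $2\beta\nu$ for some $\beta>0$.

Add the same linear function to $\phi_+$ and $\phi_-$ so that $\nabla\phi_\pm(x)=\pm\beta\nu$, and let $g=\max\{\phi_+,\phi_-\}$. Then $g'(x;w)=\beta|\langle\nu,w\rangle|=0$.

For $y\in H_\pm\cup\Gamma$ near $x$ we have $g'(y;\cdot)\ge\phi_\pm'(y;\cdot)$. As $y\to x$, the subgradients of $\phi_\pm$ at $y$ tend to $\pm\beta\nu$. Therefore
$$Lg(x)\ge\beta\min\{\langle f_+(x),\nu\rangle,\,-\langle f_-(x),\nu\rangle\}>0,$$
and $w\notin G(x)$. ∎

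## 7. Proof of the lock-in and finite resets theorems

The return argument follows [3, 18], with Lemma 5.2 as the tracking estimate.

*Step 1 (Returns to $Q$).* Choose $\epsilon_0$ with $N^{2\epsilon_0}(A)\subseteq Q$, and let $T_0$ be the attraction time for $\epsilon_0$. Apply Lemma 5.2 to $(Q,T_0+1,\epsilon_0)$ to obtain $R$, $\delta$ and $\mathcal P_0$.

Suppose $X_{n_0}\in Q$ and (7) holds for every $n\ge n_0$. If $X_n\in Q$, the first iterate at least $T_0$ time units later lies in $N^{2\epsilon_0}(A)\subseteq Q$. The iterates in between have norm at most $R$. So the whole sequence stays in the ball of radius $R$ and visits $Q$ at time gaps of at most $T_0+1$.

*Step 2 (Convergence).* Suppose also that (8) holds. Given $\epsilon$, let $T_\epsilon$ be its attraction time, and apply Lemma 5.2 to $(Q,T_\epsilon+T_0+1,\epsilon)$. Every large time lies between $T_\epsilon$ and $T_\epsilon+T_0+1$ units after a late visit to $Q$. Hence $\bar X$ is eventually within $2\epsilon$ of $A$, and $X_n\to A$.

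*Proof of Theorem 4.1.* Let $m=|\mathcal P_0|$ and $c=K(1+R)\max_{p\in\mathcal P_0}\|p\|_\infty$. Choose $N_0$ such that $a(n)\le\delta$ for $n\ge N_0$. By (A3)′, the $k$-th summand in (7) is at most $c\,a(k)$ in absolute value. The maximal Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\max_{p\in\mathcal P_0}\sup_{j\ge n_0}\Big|\sum_{k=n_0}^ja(k)\langle p(X_k),M_{k+1}\rangle\Big|>\frac\delta2\ \Big|\ \mathscr F_{n_0}\Big)\le2m\exp\Big(-\frac{\delta^2}{8c^2b(n_0)}\Big).$$
Outside this event and a null set, (7) holds for every $n\ge n_0$, and (8) holds. Steps 1 and 2 give the theorem with $\tilde K=\delta^2/(8c^2)$. ∎

*Proof of Theorem 4.2.* Let $Q$ be a closed ball with $x_0$ and $A$ in its interior, and take the constants of Theorem 4.1. Let $k\ge N_0$ satisfy $r_k\ge R$. The $k$-th reset, if it occurs, occurs at an index $n\ge k$.

From that index, run (1) without resets. Use the scheme's noise up to its next reset, and afterwards use independent noise uniform on the centered ball of radius $K$. A further reset forces this auxiliary sequence to leave the ball of radius $R$. By Theorem 4.1,
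$$\mathbb P(\text{at least $k+1$ resets})\le2m\,e^{-\tilde K/b(k)}.$$
The right side tends to zero, so the number of resets is finite a.s.

Property (8) holds a.s. for the reset scheme as well, by the same martingale convergence argument. After the last reset, the iterates obey (1) and lie in one fixed ball at each of infinitely many checks. Enlarge $Q$ to contain that ball, and apply Steps 1 and 2 from a sufficiently late check. ∎

## 8. Conclusions and directions for future work

Replacing linear test functions by convex ones turns the usual convexified inclusion into an exact description of the curves that a scheme with measurable drift can follow. The lock-in and resetting guarantees need to be checked only along these curves.

The description is exact for the class of all martingale noises of small energy. The noise built in Section 5.4 depends on the curve and need not satisfy the uniform bound (A3)′. Under that bound, or for one fixed noise law, all limits are still entropy solutions, but we have not determined which of them occur. The diffusion results in [8] suggest that a fixed law can select far fewer.

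The constants in Theorem 4.1 come from compactness. Explicit bounds on the number of convex tests needed, for instance when $f$ is piecewise constant, would be a step towards sample complexity estimates.
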